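# The Price of an Unknown Noise Level in Shape-Constrained Thresholding Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheshire, Ménard and Carpentier (2020) found the minimax regret of the thresholding bandit problem, with $K$ arms and budget $T$, under four shape constraints. They left open whether the noise level $\sigma$ must be known. We answer this question for all four constraints. For unstructured, monotone and unimodal means, $\sigma$ is not needed. For concave means it is, and we determine the price of not knowing it.

If $\sigma^2$ is an unknown bound on the variances, the concave rate rises from $\sigma\sqrt{\log\log K/T}$ to $\sigma\sqrt{\log K/T}$, so the whole advantage over monotonicity is lost. If $\sigma$ is an unknown sub-Gaussian parameter, the rate is
$$\sigma\sqrt{\frac{\log\log K}{T}}+\sigma\frac{\log K}{T}\sqrt{\log\frac{eT}{\log K}}.$$
Both rates hold for all $T\gtrsim\log K$. They are cases of one theorem, which covers every placement of the arms on the line and every degree of uncertainty about $\sigma$. We also obtain the exact price for maximising a concave function from noisy evaluations.

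## 1 Introduction

In the Thresholding Bandit Problem (*TBP*), a learner pulls $K$ arms a total of $T$ times and then labels each arm as above or below a threshold. Its regret is the largest distance from the threshold to the mean of a mislabelled arm. Cheshire, Ménard and Carpentier (2020), henceforth CMC, showed that the shape of the sequence of means governs how the minimax regret depends on $K$. Their fastest rate, $\sqrt{\log\log K/T}$, is for concave means.

Their algorithms for the constrained problems are tuned to the noise level. In their supplementary discussion, CMC ask whether $\sigma$ can be removed from the monotone algorithm, and they conjecture that it is sometimes indispensable. We determine how far each of their rates can be made free of $\sigma$.

**Unstructured, monotone and unimodal constraints (*TBP*, *MTBP*, *UTBP*).** The monotone problem is a form of noisy binary search (Feige et al., 1994; Karp and Kleinberg, 2007). Gretta and Price (2023) give sharp bounds for Bernoulli arms and a prescribed accuracy. Cheshire et al. (2021) give a parameter-free algorithm and bound its error probability in terms of the smallest gap. We show that all three minimax rates are attained without knowing $\sigma$, assuming only finite variances.

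**Concave constraint (*CTBP*).** Cheshire et al. (2021) also give a parameter-free algorithm for concave means. Its guarantee becomes informative once all gaps exceed a multiple of $\sigma\sqrt{\log K/T}$, which is the monotone rate. Our main result is a lower bound, with a matching algorithm, showing that no strategy attains the doubly logarithmic rate in general without information about $\sigma$.

Under a variance bound, that rate survives exactly when $\sigma$ is known up to a factor $(\log K)^{O(1)}$. The loss is larger on geometrically spaced arms, such as a sequence of doubling doses. There the rate rises from $\sqrt{\log K/T}$ to $\sqrt{K/T}$, and concavity is worth no more than unimodality.

| Means | $\sigma$ known | Unknown variance bound | Unknown sub-Gaussian parameter |
|---|---|---|---|
| Unstructured | $\sqrt{K\log K/T}$ | unchanged | unchanged |
| Monotone | $\sqrt{\log K/T}$ | unchanged | unchanged |
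| Unimodal | $\sqrt{K/T}$ | unchanged | unchanged |
| Concave on $\{1,\dots,K\}$ | $\sqrt{\frac{\log\log K}{T}}$ | $\sqrt{\frac{\log K}{T}}$ | $\sqrt{\frac{\log\log K}{T}}+\frac{\log K}{T}\sqrt{\log\frac{eT}{\log K}}$ |
| Concave on $\{2,4,\dots,2^K\}$ | $\sqrt{\frac{\log K}{T}}$ | $\sqrt{\frac KT}$ | $\sqrt{\frac{\log K}{T}}+\frac KT\sqrt{\log\frac{eT}{K}}$ |

*Table 1. Order of the minimax regret divided by $\sigma$, for the budgets specified in Section 3.*

**Organisation of the paper.** Section 2 sets up the problem. Section 3 states the rates and compares them with earlier work. Section 4 gives the algorithms. All proofs are in the appendices.

## 2 Problem formulation

The arms are indexed by a set $\mathcal X\subset\mathbb R$ of size $K\ge3$. CMC take $\mathcal X=[K]=\{1,\dots,K\}$. Pulling arm $x$ returns an independent draw from a law $\nu_x$ with mean $\mu_x$. We shift the rewards so that the threshold is $0$, and we set $Q_x=1$ if $\mu_x\ge0$ and $Q_x=-1$ otherwise.

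A strategy $\pi$, possibly randomised, makes at most $T$ pulls and returns labels $\hat Q$. Its expected regret is
$$\bar R_T^{\nu,\pi}=\mathbb E\max\{|\mu_x|:\hat Q_x\ne Q_x\},\qquad \max\emptyset=0 .$$

**Shapes.** Let $\mathcal B$ be the set of all problems. Let $\mathcal B_m$, $\mathcal B_u$ and $\mathcal B_c$ be those for which $x\mapsto\mu_x$ is respectively nondecreasing, unimodal, and the restriction of a concave function.

**Noise.** Fix one of the following noise classes. A problem has *level* $\sigma$ if the condition holds for the centred reward $X$ of every arm. Each class comes with a function $b$ on $(0,1]$.

- *Moment of order $q\in[2,\infty)$:* $\ \mathbb E|X|^q\le\sigma^q$, and $b(p)=p^{1-1/q}$.
- *Sub-Gaussian:* $\ \mathbb Ee^{uX}\le e^{\sigma^2u^2/2}$ for all $u$, and $b(p)=p\sqrt{\log(e/p)}$.

Up to constants, $\sigma b(p)$ is the most that an event of probability $p$ can contribute to the mean of $X$. In every class $\mathbb EX^2\le\sigma^2$, $b(1)=1$, and
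$$\theta\, b(p)\le b(\theta p)\le\sqrt\theta\, b(p)\qquad(0<\theta\le1).\tag{1}$$
In particular $b$ is increasing and $p\le b(p)\le\sqrt p$.

**Adaptive minimax regret.** The learner knows $\sigma$ up to a factor $\Lambda\in[1,\infty]$. By scaling, we take the possible levels to be $I_\Lambda=[1/\Lambda,1]$ for finite $\Lambda$, and $I_\infty=(0,\infty)$. Define
$$\bar R^*_T(\tilde{\mathcal B},\Lambda)=\inf_\pi\ \sup_{\sigma\in I_\Lambda}\ \sup_{\nu\in\tilde{\mathcal B}\text{ of level }\sigma}\ \frac{\bar R_T^{\nu,\pi}}{\sigma}.$$
Thus $\Lambda=1$ means that $\sigma$ is known, and $\Lambda=\infty$ means that nothing is known about it.

For maximisation, the learner returns an arm $\hat m$ and has regret $\mathbb E[\max_x\mu_x-\mu_{\hat m}]$. We write $\bar S_T^*(\mathcal B_c,\Lambda)$ for the corresponding minimax quantity.

**Depth.** For $Z\subset\mathcal X$ and $c\in Z$, let $J_Z(c)=\{\lfloor\log_2|x-c|\rfloor:x\in Z\setminus\{c\}\}$ be the set of dyadic scales seen from $c$. Put
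$$D(Z)=\max_{c\in Z}|J_Z(c)|,\qquad D=D_\infty=D(\mathcal X),\qquad D_\Lambda=\max_{c\in\mathcal X,\ s\in\mathbb R}\big|J_{\mathcal X}(c)\cap[s,s+\log_2\Lambda]\big| .$$
We have $D\asymp\log K$ for $[K]$, and $D=K-1$ for $\{2,4,\dots,2^K\}$. In both cases $D_\Lambda=\min(D,1+\lfloor\log_2\Lambda\rfloor)$.

The constants in $\lesssim$ and $\asymp$ depend only on the noise class. We write $a^\pm=\max(\pm a,0)$. The constants $c_0$ (small) and $C_0$ (large, chosen after $c_0$) are universal.

## 3 Minimax expected regret with an unknown noise level

For three of the four constraints, the rate does not depend on $\Lambda$. The proof is in Appendix B.

**Theorem 1.** *For every $\Lambda\in[1,\infty]$,*
$$\bar R^*_T(\mathcal B,\Lambda)\asymp\sqrt{\frac{K\log K}T},\qquad \bar R^*_T(\mathcal B_m,\Lambda)\asymp\sqrt{\frac{\log K}T},\qquad \bar R^*_T(\mathcal B_u,\Lambda)\asymp\sqrt{\frac KT},$$
*provided that $T/C_0$ is at least $K\log K$, $\log K$ and $K$ respectively.*

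So $\sigma$ can be removed in the monotone case, where CMC posed the question. The algorithms behind Theorem 1 are variants of known ones. Their analysis uses only averages of estimation errors, and so needs no confidence level.

Our main result is proved in Appendix C.

**Theorem 2.** *For every $\mathcal X$, every $\Lambda\in[1,\infty]$ and every $T\ge C_0D$,*
$$\bar R^*_T(\mathcal B_c,\Lambda)\asymp\sqrt{\frac{\log(1+D)}{T}}+b\Big(\frac{D_\Lambda}{T}\Big).$$
*Algorithm `ACT` of Section 4 attains this rate without knowing the noise class.*

For $\mathcal X=[K]$ and $q=2$, the rate is
$$\sqrt{\frac{\log\log K+\log\min(K,\Lambda)}{T}} .$$
The relative loss therefore persists however large $T$ is.

For sub-Gaussian noise and $\Lambda=\infty$, the rate for known $\sigma$ is attainable exactly when $T\gtrsim D^2$. This means $T\gtrsim\log^2K$ on $[K]$, and $T\gtrsim K^2$ on geometrically spaced arms.

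When $\Lambda=\infty$, the lower bound $b(D/T)$ already holds for rewards in $[0,1]$ and threshold $1/2$. The term disappears if the arms are Gaussian (Appendix D), which agrees with CMC's expectation that the obstruction would involve pathological laws.

The lower bound starts from a noiseless parabola. At each dyadic distance from its vertex, rare large rewards can raise a concave bump above the threshold. Each bump corresponds to a different $\sigma$. A learner who does not know $\sigma$ must look for all of them, and one pull effectively examines only a bounded number.

Hiding a mean in a rare event is an idea that goes back to Bahadur and Savage (1956). It gives obstructions to adaptation for cumulative regret (Hadiji and Stoltz, 2023; Genalti et al., 2024). It also does so for stochastic convex optimisation when both the gradient scale and the distance to the optimum are unknown (Carmon and Hinder, 2024). In our problem a single hidden event costs only $b(1/T)\le1/\sqrt T$. The price comes from fitting many of them, at different scales, onto one concave function.

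The same arguments give the rate for maximisation.

**Theorem 3.** *Under the assumptions of Theorem 2,*
$$\bar S^*_T(\mathcal B_c,\Lambda)\asymp\frac1{\sqrt T}+b\Big(\frac{D_\Lambda}T\Big).$$
*Algorithm `Peak` of Section 4 attains this rate.*

The logarithm-free rate $1/\sqrt T$ in one dimension is due to Carpentier, Rouyer, Tsybakov and Akhavan (2026). Bachoc et al. (2022) had obtained it from an oracle that returns valid confidence intervals. The new part of Theorem 3 is the second term. With an unknown variance bound on $[K]$, a factor $\sqrt{\log K}$ returns and cannot be removed.

## 4 Minimax optimal algorithms

Throughout this section, $t=c_0T$.

A *measurement* of arm $x$ consists of $n$ fresh pulls. It gives the empirical mean $\hat\mu$, the empirical variance $\hat s^2$ (normalised by $1/n$), and a *width* $W$. We use three widths, with a parameter $\lambda\ge1$:
$$\text{zero: }W=0,\qquad\text{fixed: }W=\frac{\lambda}{\sqrt n},\qquad\text{empirical: }W=\frac{2\lambda\hat s}{\sqrt n}.$$
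The fixed width is used only when $\Lambda<\infty$. A *test* of an arm makes a measurement and answers "yes" if $\hat\mu+W\ge0$, and "no" otherwise.

### 4.1 Unstructured case

Label each arm by the sign of its median-of-means estimate (Nemirovski and Yudin, 1983). Use $m=\lceil\log_2K\rceil$ blocks of $n=\lfloor T/(Km)\rfloor$ pulls.

### 4.2 Monotone case

The next routine is the backtracking walk of Feige et al. (1994), also used by CMC, with a different output rule. It takes $N$ arms, numbered $1,\dots,N$ in increasing order, a width, and a budget $B$. Add a sentinel $0$ at position $-\infty$ that always answers no, and a sentinel $N+1$ at $+\infty$ that always answers yes.

> **`Search`.** Let $H=\lceil\log_2(N+1)\rceil$ and $n=\lfloor B/(9H)\rfloor$. Start with a stack containing $[0,N+1]$. Repeat $3H$ times: test both ends of the top interval $[l,r]$, and apply the first rule that fits.
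> 1. If $l$ says yes, record $(l,l)$ and pop.
> 2. If $r$ says no, record $(r,r)$ and pop.
> 3. If $r=l+1$, record $(l,r)$.
> 4. Test $k=\lfloor(l+r)/2\rfloor$. Push $[l,k]$ if it says yes, and $[k,r]$ otherwise.
>
> Return the positions $(u,v)$ of a uniformly chosen record.

The *cut at $v$* labels the arms $x\ge v$ with $+1$ and the others with $-1$. For *MTBP*, run `Search` on all arms with zero width and budget $T$, and cut at $v$.

### 4.3 Unimodal case

First run median elimination (Even-Dar et al., 2002). In round $i=0,1,\dots$, measure each active arm with $n_i=\lceil t(3/2)^i/K\rceil$ and keep the empirically better half, rounded up. Stop when one arm $\hat m$ remains.

Then label $\mathcal L=\{x\in\mathcal X:x\le\hat m\}$ by the monotone algorithm with budget $T/4$. Treat $\{x\ge\hat m\}$ by reflection. Arm $\hat m$ keeps its label from $\mathcal L$.

### 4.4 Concave case

We use widths much larger than the standard error. A test is then unlikely to reject a good arm, but it localises only crudely. Concavity lets us make up for this by passing to a finer grid, whose size enters the regret only logarithmically.

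**Nets.** Split an interval $I=[a,a')$ into $M$ equal cells, each closed on the left and open on the right. The set $\mathrm{Net}(Z,I,M)$ consists of the first and last arm of $Z$ in each cell that meets $Z$.

**Finding the maximum.** The first routine is ordinary ternary search.

> **`Trisect`$(Z,n)$.** While $|Z|>1$, let $\delta=\max Z-\min Z$. Let $a$ be the last arm $\le\min Z+\delta/3$, and $a'$ the first arm $\ge\max Z-\delta/3$. Measure both. If $\hat\mu_a\le\hat\mu_{a'}$, delete the arms $\le a$. Otherwise delete the arms $\ge a'$. Return the arm that remains.

> **`Zoom`$(Z,n,\text{width},M)$**, for even $M\ge8$.
> 1. Let $c$ be the output of `Trisect` on a copy of $Z$.
> 2. On each side of $c$ and for each integer $j$, take the arm of $Z$ closest to $c$ among those with $2^j\le|x-c|<2^{j+1}$, if there is one. These arms and $c$ are the *probes*. Measure each of them.
> 3. Call a probe $x$ *plausible* if $\hat\mu_x+W_x\ge\hat\mu_c-W_c$. Let $w$ be a plausible probe farthest from $c$, and let $z=|w-c|$.
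> 4. Return $\{c\}$ if $z=0$, and $\mathrm{Net}(Z,[c-2z,c+2z),M)$ otherwise.

> **`Peak`.** Set $Z=\mathcal X$. For each power of two $d$ with $128\le d<2D$, in decreasing order, replace $Z$ by the output of `Zoom` with $\lambda=d$ and the following parameters.
> - If $d\ge4D_\Lambda$: fixed width, $M=8\lceil\Lambda\rceil d^3$, and $n_d=\lceil td^{-3/2}\rceil$.
> - If $d<4D_\Lambda$: empirical width, $M=8d^3$, and $n_d=\lceil td^{-3/2}+t(dD_\Lambda)^{-1/2}\rceil$.
>
> Return $\hat m=$ `Trisect`$(Z,\lceil t\rceil)$.

**Finding the crossings.** For $v\in\mathcal L=\{x\in\mathcal X:x\le\hat m\}$, define
$$G(v,M)=\{v\}\cup\bigcup_{j\in\mathbb Z}\mathrm{Net}\big(\mathcal L,[v+2^j,v+2^{j+1}),M\big).$$
This is a finer version of the log-sets of CMC.

> **`ACT`** (Adaptive Concave Thresholding). Compute $\hat m$ with `Peak`. Make the following calls to `Search`, each with budget $T/12$ and $\lambda=D$. Write $(u_i,v_i)$ for the output of call $i$.
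> 1. If $\Lambda<\infty$, search $\mathcal L$ with the fixed width.
> 2. Search $G(v_1,\lceil\Lambda\rceil D^2)$ with the empirical width. If $\Lambda=\infty$, search $\mathcal L$ instead.
> 3. Search $G(v_2,D^2)$ with zero width.
>
> If some $v_i=+\infty$, skip the later calls and set the later $v_i$ to $+\infty$. Label $\mathcal L$ by the cut at $v_3$. Treat $\{x\ge\hat m\}$ by reflection. Arm $\hat m$ keeps its label from $\mathcal L$.

When $\Lambda=\infty$ the fixed width never occurs, so `ACT` uses no information about the noise.

## References

- Audibert, Munos and Szepesvári (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*.
- Bachoc, Cesari, Colomboni and Paudice (2022). A near-optimal algorithm for univariate zeroth-order budget convex optimization. arXiv:2208.06720.
- Bahadur and Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*.
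- Carmon and Hinder (2024). The price of adaptivity in stochastic convex optimization. *COLT*.
- Carpentier, Rouyer, Tsybakov and Akhavan (2026). Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938.
- Cheshire, Ménard and Carpentier (2020). The influence of shape constraints on the thresholding bandit problem. *COLT*.
- Cheshire, Ménard and Carpentier (2021). Problem dependent view on structured thresholding bandit problems. *ICML*.
- Even-Dar, Mannor and Mansour (2002). PAC bounds for multi-armed bandit and Markov decision processes. *COLT*.
- Feige, Raghavan, Peleg and Upfal (1994). Computing with noisy information. *SIAM Journal on Computing*.
- Genalti, Marsigli, Gatti and Metelli (2024). $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. *COLT*.
- Gretta and Price (2023). Sharp noisy binary search with monotonic probabilities. arXiv:2311.00840.
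- Hadiji and Stoltz (2023). Adaptation to the range in $K$-armed bandits. *JMLR*.
- Karp and Kleinberg (2007). Noisy binary search and its applications. *SODA*.
- Kearns and Saul (1998). Large deviation methods for approximate probabilistic inference. *UAI*.
- Nemirovski and Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

## A Preliminary lemmas

**Lemma 1.** *In each noise class, the following hold.*

*(i) If $X$ is centred and of level $\sigma$, $n\ge1$, and $h=2n\sigma b(1/n)$, then $\mathbb E\big[|X|\mathbf 1\{|X|>h\}\big]\le\sigma b(1/n)$.*

*(ii) If $0\le p'\le p\le1/4$ and $p>0$, then the law $\mathrm{Ber}(p')$ has level $2p/b(p)$.*

*Proof.* (i) In the moment class, the left side is at most $\sigma^q/h^{q-1}\le\sigma n^{-(1-1/q)}$. In the sub-Gaussian class, $\mathbb P(|X|>h)\le2e^{-h^2/(2\sigma^2)}\le n^{-2}$. Cauchy–Schwarz then gives the bound $\sigma/n\le\sigma b(1/n)$.

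(ii) The centred $q$-th absolute moment is at most $2p'\le(2p^{1/q})^q$. By the inequality of Kearns and Saul (1998), $\mathrm{Ber}(p')$ with $p'>0$ is sub-Gaussian with
$$\sigma^2=\frac{1-2p'}{2\log((1-p')/p')}.$$
This is at most $4/\log(e/p)$ when $p'\le p\le1/4$. ∎

For a measurement of arm $x$, write $\xi=\hat\mu-\mu_x$. Given a sample size and a width, put
$$\alpha=\max_x\mathbb E(|\xi|-W)^+,\qquad\omega=\max_x\mathbb E(|\xi|+W).$$
The last part of the next lemma is an analogue, in expectation, of the empirical Bernstein inequality (Audibert et al., 2009).

**Lemma 2.** *On a problem of level $\sigma\in I_\Lambda$:*

- *the zero width has $\alpha,\omega\le\sigma/\sqrt n$;*
- *the fixed width has $\alpha\le\sigma/(\lambda\sqrt n)$ and $\omega\le2\lambda\Lambda\sigma/\sqrt n$;*
- *the empirical width has $\alpha\le12\sigma b(1/n)+\sigma/(\lambda\sqrt n)$ and $\omega\le3\lambda\sigma/\sqrt n$.*

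*Proof.* We have $\mathbb E\xi^2\le\sigma^2/n$ and $\mathbb E\hat s\le\sigma$. When $\Lambda<\infty$ we also have $\sigma\le1\le\Lambda\sigma$. Together with $(y-a)^+\le y^2/(4a)$ for $a>0$, these give every claim except the last bound on $\alpha$.

Let $X_1,\dots,X_n$ be the centred rewards, and put $\kappa=\min(\lambda,\sqrt n/2)$. Since $\sum X_i^2=n\hat s^2+n\xi^2$,
$$\frac{2\kappa}n\Big(\sum X_i^2\Big)^{1/2}\le W+|\xi|.\tag{2}$$

With $h$ as in Lemma 1, set
$$Y_i=X_i\mathbf 1\{|X_i|\le h\},\qquad S=\sum(Y_i-\mathbb EY_i),\qquad U=\sum Y_i^2,\qquad V=\mathbb EU\le n\sigma^2 .$$
Inequality (2) gives
$$(|\xi|-W)^+\le\frac2n\Big[(|S|-\kappa\sqrt U)^++|n\xi-S|\Big].$$
Lemma 1(i) gives $\mathbb E|n\xi-S|\le2n\sigma b(1/n)$.

If $V=0$, then $S=0$. Otherwise $\mathbb ES^2\le V$ and $\operatorname{Var}U\le h^2V$, so $\mathbb P(U<V/4)\le16h^2/(9V)$. Use Cauchy–Schwarz on the event $\{U<V/4\}$, and $(y-a)^+\le y^2/(4a)$ on its complement. This gives
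$$\mathbb E(|S|-\kappa\sqrt U)^+\le\frac{4h}3+\frac{\sqrt V}{2\kappa}.$$
Hence $\alpha\le\frac{28}3\sigma b(1/n)+\sigma/(\kappa\sqrt n)$. Finally, $1/(\kappa\sqrt n)\le1/(\lambda\sqrt n)+2/n$ and $1/n\le b(1/n)$. ∎

For the sentinels we set $\mu^+_{-\infty}=\mu^-_{+\infty}=0$.

**Lemma 3.** *For arbitrary means, `Search` returns $u\le v$ with no searched arm strictly between them, and*
$$\mathbb E\mu_u^+\le9\alpha,\qquad\mathbb E\mu_v^-\le9\omega .$$

*Proof.* The first claim holds for every record. The initial interval is never popped, and the stack holds at most $H$ other intervals. So the number of pushes is at most $H$ plus the number of pops. Every pop makes a record, and each of the $3H$ steps either pushes or records. There are therefore at least $H$ records.

When an interval is pushed, its left end has said no and its right end has said yes during that step. Thus each record $(u,v)$ has a "no" at $u$ and a "yes" at $v$. These answers come from the recording step, or from the step that pushed the interval being popped. Different records use different steps.

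A "no" at an arm $x$ implies $\mu_x^+\le(|\xi|-W)^+$. A "yes" implies $\mu_x^-\le|\xi|+W$. The average of $\mu_u^+$ over the records is therefore at most $H^{-1}\sum(|\xi|-W)^+$, where the sum runs over all measurements. There are at most $9H$ terms, each with conditional expectation at most $\alpha$. The bound on $\mu_v^-$ follows in the same way. ∎

## B Proof of Theorem 1

**Lower bounds.** CMC prove the following in the course of their Theorems 1–3. For every strategy and every $s>0$, each of $\mathcal B$, $\mathcal B_m$ and $\mathcal B_u$ contains a problem with Gaussian arms of variance $s^2$ whose expected regret is at least a universal constant times $s\sqrt{K\log K/T}$, $s\sqrt{\log K/T}$ and $s\sqrt{K/T}$ respectively.

These classes depend only on the order of the arms. It remains to choose $s\asymp1$ so that the arms have level $1\in I_\Lambda$.

**Unstructured upper bound.** The median errs by more than $y\sigma/\sqrt n$ only if at least $m/2$ block means do. For $y\ge4$, Chebyshev's inequality and a union bound show that this happens at some arm with probability at most
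$$K2^my^{-m}\le(4/y)^m\le16/y^2 .$$
The regret is at most the largest estimation error. Its expectation is thus at most $8\sigma/\sqrt n$.

**Monotone upper bound.** Every arm $x<v$ satisfies $x\le u$, so the regret is at most $\mu_u^++\mu_v^-$. By Lemmas 2 and 3, its expectation is at most $18\sigma/\sqrt n\lesssim\sigma\sqrt{\log K/T}$.

**Unimodal upper bound.** Round $i$ has $k_i\le2K/2^i$ active arms. Elimination therefore uses at most $8t+4K\le T/2$ pulls.

Suppose that a best active arm $x^*$ is removed in round $i$. Then each survivor $x$ satisfies $\mu_{x^*}-\mu_x\le|\xi_{x^*}|+|\xi_x|$. Averaging over the survivors shows that the best active mean falls by at most
$$|\xi_{x^*}|+\frac2{k_i}\sum_{x\text{ active}}|\xi_x| .$$
This has expectation at most $3\sigma/\sqrt{n_i}$. Summing over the rounds, $g=\max_x\mu_x-\mu_{\hat m}$ satisfies $\mathbb Eg\lesssim\sigma\sqrt{K/T}$.

For arms $x\le x'\le\hat m$, unimodality gives $\mu_{x'}\ge\min(\mu_x,\mu_{\hat m})$. Hence
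$$\mu_x\le\mu_{x'}+g.\tag{3}$$
Put $A(v)=\max\{\mu_x^+:x\in\mathcal L,\ x<v\}$. By (3),
$$\text{regret on }\mathcal L\text{ of the cut at }v\ \le\ A(v)+\mu_v^-+g.\tag{4}$$
If $(u,v)$ comes from a search of all of $\mathcal L$, then (3) also gives
$$A(v)\le\mu_u^++g.\tag{5}$$
The expected regret on each side is thus at most $2\mathbb Eg+O(\sigma\sqrt{\log K/T})$. ∎

## C Proof of Theorems 2 and 3

Propositions 1 and 2 give the lower bounds. Propositions 3 and 4 give the upper bounds.

### C.1 Lower bounds

**Proposition 1.** *If $T\ge D_\Lambda$, then $\bar R^*_T(\mathcal B_c,\Lambda)$ and $\bar S^*_T(\mathcal B_c,\Lambda)$ are both at least a universal constant times $b(D_\Lambda/T)$.*

*Proof.* **Step 1: scales.** Take an arm $c$ and a window of scales that attain $D_\Lambda$. Keep one side of $c$ and, if $\Lambda<\infty$, one half of the window. After a translation and possibly a reflection, we have $c=0$ and a set $\mathcal J$ of $J$ integers such that:

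- $D_\Lambda/4\le J\le D_\Lambda$;
- $4^{j-j'}\le\Lambda$ for all $j,j'\in\mathcal J$;
- for each $j\in\mathcal J$ there is an arm $y_j\in[a_j/8,a_j/4)$, where $a_j=2^{j+3}$.

Put $p=J/(4T)\le1/4$.

**Step 2: means.** Let $f(x)=-x^2$ for $x\ge0$, and $f(x)=2x\max_ja_j$ for $x<0$. Define
$$f_j(x)=\begin{cases}\min(2a_jx,\ a_j^2-2a_jx)&\text{if }0\le x\le a_j,\\ f(x)&\text{otherwise.}\end{cases}$$
The line $a_j^2-2a_jx$ is tangent to $f$ at $a_j$, and the slope of $f_j$ does not increase at $0$. So $f$ and all the $f_j$ are concave. On $[0,a_j]$,
$$0\le f_j(x)-f(x)=\min\big(2a_jx+x^2,(a_j-x)^2\big)\le3a_jx.\tag{6}$$
Moreover,
$$f(y_j)\le-a_j^2/64,\qquad f_j(y_j)\ge a_j^2/4.\tag{7}$$

**Step 3: rewards.** In problem $\nu$, arm $x$ always returns $f(x)$. In problem $\nu^j$, it returns $f(x)+h_j\mathrm{Ber}(p_j(x))$, where
$$h_j=\frac{3a_j^2}{p},\qquad p_j(x)=\frac{f_j(x)-f(x)}{h_j}.$$
The means of $\nu^j$ are given by $f_j$. By (6), $p_j(x)\le p\,(x/a_j)\mathbf 1\{0\le x\le a_j\}$. Since the $a_j$ are distinct powers of two,
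$$\sum_{j\in\mathcal J}p_j(x)\le2p\qquad\text{for every arm }x.\tag{8}$$

By Lemma 1(ii), both $\nu$ and $\nu^j$ have level $\sigma_j=6a_j^2/b(p)$. The ratios of the $\sigma_j$ are at most $\Lambda$. We may therefore multiply all rewards by one constant so that every $\sigma_j$ lies in $I_\Lambda$. This constant cancels in the ratios below, so we omit it. If $\Lambda=\infty$, it can be chosen to put all rewards in $[-1/2,1/2]$.

**Step 4: coupling.** Fix a strategy, and let $x_1,\dots,x_T$ be its pulls on $\nu$. Run it on $\nu^j$ with the same internal randomness. The two runs agree until a Bernoulli variable equals one. They therefore differ with probability at most $\mathbb E_\nu\sum_{i\le T}p_j(x_i)$.

By (8), these bounds sum over $j$ to at most $2pT=J/2$. So for some $j$, the two runs return the same answer with probability at least $1/2$.

For thresholding, (7) shows that any common answer has regret at least $a_j^2/64$ on one of the two problems. For maximisation, an answer $\hat m\le a_j/16$ loses at least $a_j^2/8$ on $\nu^j$. Any other answer loses at least $a_j^2/256$ on $\nu$.

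In both tasks, one of the two problems thus has expected regret at least
$$\frac{a_j^2}{1024}=\frac{\sigma_j\,b(p)}{6144}.$$
By (1), $b(p)\ge b(D_\Lambda/T)/16$. ∎

The next proof adapts the concave construction of CMC to a general set of arms.

**Proposition 2.** *For every $\Lambda$, we have $\bar R^*_T(\mathcal B_c,\Lambda)\gtrsim\sqrt{\log(1+D)/T}$ and $\bar S^*_T(\mathcal B_c,\Lambda)\gtrsim1/\sqrt T$.*

*Proof.* Use Gaussian arms of variance $s^2$, with $s\asymp1$ chosen so that their level is $1$.

Let $\ell$ be the affine function equal to $-\varepsilon$ at the first arm and $\varepsilon$ at the last, with $\varepsilon=s/(2\sqrt T)$. The laws of the observations under the means $\ell$ and $-\ell$ have relative entropy at most $1/2$, hence total variation at most $1/2$. In either task, the regrets of any answer on these two problems sum to at least $\varepsilon$. This gives the bound $1/\sqrt T$ for both tasks, and settles thresholding when $D<24$.

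Now suppose $D\ge24$. Take an arm attaining $D$, and keep one side of it and one residue class of scales modulo $3$. After a translation and possibly a reflection, we get arms $0<y_1<\dots<y_J$ with $y_{i+1}\ge4y_i$ and $J\ge D/6\ge4$. Consider the concave means
$$\mu^j_x=\varepsilon\min\Big(\frac{2x}{y_1}-1,\ \frac{2x}{y_j}-1,\ 1\Big),\qquad\varepsilon^2=\frac{s^2\log J}{8T}.$$
They agree for $x<0$ and lie in $[-\varepsilon,\varepsilon]$ for $x\ge0$. All pairwise relative entropies are thus at most $2T\varepsilon^2/s^2=\frac14\log J$.

We have $\mu^j_{y_i}\le-\varepsilon/2$ for $i<j$, and $\mu^j_{y_i}=\varepsilon$ for $i\ge j$. So a labelling with regret below $\varepsilon/2$ determines $j$. By Fano's inequality, for some $j$ the regret is at least $\varepsilon/2$ with probability at least $1-\frac14-\frac{\log2}{\log J}\ge\frac14$. ∎

### C.2 Upper bounds

Fix a concave problem of level $\sigma\in I_\Lambda$, and write $\mu(Z)=\max_{x\in Z}\mu_x$. Each lemma is applied conditionally on the pulls made before the routine is called.

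**Step 1: depth and nets.** The definition of $D_\Lambda$ gives
$$D_1=1,\qquad D_{\Lambda M}\le D_\Lambda+\lceil\log_2M\rceil\quad(M\ge1).\tag{9}$$

**Lemma 4.** *`Trisect`$(Z,n)$ takes at most $4D(Z)$ steps, and its output $c$ satisfies $\mathbb E[\mu(Z)-\mu_c]\le16D(Z)\sigma/\sqrt n$. Moreover $|Z|\le2^{4D(Z)}$.*

*Proof.* At a step with diameter $\delta$, some arm lies at a distance in $[\delta/2,\delta]$ from the final arm $c$. Each step multiplies the diameter by at most $2/3$, and $(2/3)^4<1/4$. Steps $1,5,9,\dots$ therefore give distinct elements of $J_Z(c)$. This bounds the number of steps, whatever the outcomes of the comparisons.

Every arm is the output for some sequence of outcomes. This gives the bound on $|Z|$.

Suppose that the arms $x\le a$ are deleted; the other case is symmetric. Such an arm has $a'-x\le2(a'-a)$. Concavity gives
$$\mu_x-\mu_{a'}\le2(\mu_a-\mu_{a'})^+\le2(|\xi_a|+|\xi_{a'}|).$$
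Arm $a'$ survives, so each step lowers the best mean by at most $4\sigma/\sqrt n$ in expectation. ∎

**Lemma 5.** *Every nonempty set $\mathrm{Net}(Z,I,M)$ has depth at most $D_M+6$.*

*Proof.* Let $\ell$ be the length of $I$, and fix an arm $c$ of the net. The arms at distance less than $\ell/M$ from $c$ lie in three cells, so they contribute at most five scales. The other distances lie in $[\ell/M,\ell]$ and contribute at most $D_M+1$ scales. ∎

**Step 2: finding the maximum.**

**Lemma 6.** *If $D(Z)\le d$ and $d\ge1$, then `Zoom` uses at most $11dn$ pulls, and its output $Z'$ satisfies*
$$\mathbb E[\mu(Z)-\mu(Z')]\le4\alpha+\frac8M\Big(\frac{16d\sigma}{\sqrt n}+3d\,\omega\Big).$$

*Proof.* `Trisect` uses at most $8dn$ pulls, and there are at most $2d+1\le3d$ probes. Also $c\in Z'$: if $z>0$, then $c$ is the left end of a cell because $M$ is even.

Fix a maximiser $x^*$ of $\mu$ on $Z$, and put $\gamma=\mu_{x^*}-\mu_c$. Nothing is lost if $x^*=c$. Otherwise, let $y$ be the probe with the same side and scale as $x^*$. It lies between $c$ and $x^*$, and $|y-c|>|x^*-c|/2$. By concavity, $\mu_y-\mu_c\ge\gamma/2$.

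*Case 1: $y$ is not plausible.* Then
$$\mu(Z)-\mu(Z')\le\gamma\le2(|\xi_y|-W_y)^++2(|\xi_c|-W_c)^+ .$$
The arms $y$ and $c$ are determined before the probes are measured. So the right side has expectation at most $4\alpha$.

*Case 2: $y$ is plausible.* Then $|x^*-c|<2z$, so $x^*$ lies in a cell, whose length is $4z/M\le z/2$. One of $c$ and $w$, call it $w'$, is at distance at least $z/2$ from $x^*$. It therefore lies outside that cell.

The arm of $Z$ in that cell closest to $w'$ belongs to $Z'$ and lies between $x^*$ and $w'$. Concavity and the plausibility of $w$ give
$$\mu(Z)-\mu(Z')\le\frac8M(\mu_{x^*}-\mu_{w'})\le\frac8M\Big(\gamma+\sum_{x\text{ probe}}(|\xi_x|+W_x)\Big).$$
Add the bounds from the two cases, take expectations, and apply Lemma 4 to $\gamma$. ∎

**Proposition 3.** *If $T\ge C_0D$, then `Peak` uses at most $T/2$ pulls, and $g=\mu(\mathcal X)-\mu_{\hat m}$ satisfies*
$$\mathbb Eg\lesssim\frac{\sigma}{\sqrt T}+\sigma\, b\Big(\frac{D_\Lambda}{T}\Big).$$

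*Proof.* We first check that $D(Z)\le d$ on entering stage $d$. This holds at the first stage, where $d\ge D$. By Lemma 5 and (9), the output of a stage has depth at most:

- $D_\Lambda+3\log_2d+10$ with the fixed width, in which case $D_\Lambda\le d/4$;
- $3\log_2d+10$ with the empirical width.

For $d\ge128$ we have $3\log_2d+10\le d/4$, so both bounds are at most $d/2$. The set passed to the final `Trisect` thus has depth at most $64$. This also holds if there are no stages, since then $D\le64$.

By Lemmas 4 and 6, the number of pulls is at most
$$512\lceil t\rceil+11\sum_d\big(d+td^{-1/2}\big)+11t\sum_{d<4D_\Lambda}\sqrt{d/D_\Lambda}.$$
All sums run over powers of two, so this is at most a universal constant times $D+t$. It is at most $T/2$ for small $c_0$ and large $C_0$.

By Lemmas 2 and 6, stage $d$ has expected loss $O(\sigma/(d\sqrt{n_d}))$, plus $48\sigma b(1/n_d)$ if it uses the empirical width. The final `Trisect` loses $O(\sigma/\sqrt t)$.

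The first kind of loss is summable, because
$$\sum_d\frac1{d\sqrt{n_d}}\le\frac1{\sqrt t}\sum_dd^{-1/4}\lesssim\frac1{\sqrt T}.$$
For the second, take $C_0\ge2/c_0$, so that $2D_\Lambda/t\le1$. At the empirical stages, $1/n_d\le\sqrt{d/(4D_\Lambda)}\cdot2D_\Lambda/t$. Then (1) gives
$$\sum_{d<4D_\Lambda}b(1/n_d)\le b\Big(\frac{2D_\Lambda}t\Big)\sum_{d<4D_\Lambda}\Big(\frac d{4D_\Lambda}\Big)^{1/4}\lesssim b\Big(\frac{D_\Lambda}T\Big).\qquad∎$$

This completes the proof of Theorem 3.

**Step 3: refining a cut.** Concave means are unimodal, so (3), (4) and (5) still hold.

**Lemma 7.** *Let $v\in\mathcal L$, and let $(u',v')$ be the output of `Search` on $G(v,M)$. Then*
$$A(v')\le A(v)+2\mu_{u'}^++g+\frac{\mu_v^-}{M}.$$

*Proof.* Take $x\in\mathcal L$ with $x<v'$. If $x<v$, then $\mu_x^+\le A(v)$. If $x\le u'$, then $\mu_x\le\mu_{u'}+g$ by (3).

In the remaining case, $x\ge v$ and $u'<x<v'$, so $x\notin G(v,M)$. The first arm in the cell of $x$ belongs to $G(v,M)$, and is therefore at most $u'$. Thus $u'$ lies in the same cell as $x$, which gives $u'>v$ and $x-u'\le(u'-v)/M$. By concavity,
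$$\mu_x\le\mu_{u'}+\frac{x-u'}{u'-v}(\mu_{u'}-\mu_v)\le2\mu_{u'}^++\frac{\mu_v^-}M.\qquad∎$$

**Step 4: the regret of `ACT`.**

**Proposition 4.** *If $T\ge C_0D$, then `ACT` uses at most $T$ pulls and has expected regret $\lesssim\sigma\rho$, where*
$$\rho=\sqrt{\log(1+D)/T}+b(D_\Lambda/T).$$

*Proof.* `Peak` uses at most $T/2$ pulls, and each of the at most six searches uses at most $T/12$.

Lemmas 4 and 5 give
$$|\mathcal L|\le2^{4D},\qquad|G(v,M)|\le1+D\,2^{4(D_M+6)}.$$
Every search therefore has $n\ge1$ when $C_0$ is large. By (9), the sample sizes in the three calls satisfy
$$n^{(1)}\gtrsim\frac TD,\qquad n^{(2)}\gtrsim\frac T{D_\Lambda+\log(1+D)}\gtrsim\frac TD,\qquad n^{(3)}\gtrsim\frac T{\log(1+D)}.$$
By Lemma 2 and (1), the quantities $\alpha$ and $\omega$ in call $i$ have deterministic upper bounds $\alpha_i$ and $\omega_i$ with
$$\alpha_1,\ \alpha_2,\ \alpha_3,\ \omega_3\lesssim\sigma\rho,\qquad\omega_1\lesssim\frac{\Lambda D^{3/2}\sigma}{\sqrt T},\qquad\omega_2\lesssim\frac{D^{3/2}\sigma}{\sqrt T}.$$

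Apply (5) to the first call made, Lemma 7 to each later call, and (4) to the final cut. By Lemma 3, the expected regret on $\mathcal L$ is at most
$$4\,\mathbb Eg+18(\alpha_1+\alpha_2+\alpha_3)+9\Big(\frac{\omega_1}{\Lambda D^2}+\frac{\omega_2}{D^2}+\omega_3\Big).$$
The terms with index $1$ are absent when $\Lambda=\infty$, and skipped calls leave the cut unchanged. By Proposition 3, this bound is $\lesssim\sigma\rho$. The other side of $\hat m$ is symmetric. ∎

This completes the proof of Theorem 2.

## D Supplementary discussion

**Gaussian arms.** The price in Theorems 2 and 3 comes from noise whose size is not visible in a typical sample. Unknown and unequal variances alone do not cause it.

**Proposition 5.** *Suppose that the means are concave, the arms are Gaussian with arbitrary variances at most $\sigma^2$, and $T\ge C_0D$. With $\Lambda=\infty$, `ACT` has expected regret $\lesssim\sigma\sqrt{\log(1+D)/T}$, and `Peak` has expected regret $\lesssim\sigma/\sqrt T$.*

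*Proof.* For large $C_0$, every empirical width is computed with $n\ge2$. For an arm of variance $s^2>0$, the variables $\xi$ and $\hat s$ are independent, and $n\hat s^2/s^2\sim\chi^2_{n-1}$.

The Chernoff bound $\mathbb P(\chi_k^2\le\theta k)\le(e\theta)^{k/2}$ gives $\mathbb P(\hat s\le ys)\le3y$ for all $y>0$. Hence
$$\mathbb E(|\xi|-W)^+\le\mathbb E\Big[|\xi|\,\mathbf 1\Big\{\hat s<\frac{|\xi|\sqrt n}{2\lambda}\Big\}\Big]\le\frac{3s}{2\lambda\sqrt n}.$$
This removes the term in $b$ from Lemma 2. That term is the only source of $b$ in Propositions 3 and 4. ∎

**Small budgets.** The lower bounds of Appendix C hold for all $T\ge D_\Lambda$. The matching upper bounds require $T\ge C_0D$, which is a constant times $\log K$ in the setting of CMC. We do not determine the rate for smaller budgets.
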